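# THE PRICE OF APPROXIMATE PROJECTION: OPTIMAL CONVERGENCE RATES FOR SMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate projection makes constrained gradient methods cheaper. It returns a feasible point that is almost as close as the input to every other feasible point, and this preserves the rates of non-smooth stochastic optimization. We ask what it costs when the objective is smooth. We measure the inaccuracy by a relative error $\tau\le 1/2$, where $\tau=0$ is exact projection. First, for an $L$-smooth convex objective with gradient norm at most $G$ at the solution, over a set of diameter $R$, the optimal dimension-free error after $T$ steps is
$$\Theta\left(\frac{LR^2}{T^2}+\frac{\tau LR^2}{T}+GR\sqrt{\frac{\tau}{T}}\right).$$
The last two terms are unavoidable even if the method is randomized, the objective is known in advance, and the approximate projection is nonexpansive. Second, we determine the complexity over sets of global curvature $\mu$ up to a squared logarithm. For linear objectives the corresponding rate is $GR\min\{\sqrt{\tau/T},\,\mu R/T^2\}$. Finally, we show that Halpern's iteration recovers an exact projection from approximate ones at the optimal rate.

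**INDEX TERMS** Approximate projection, nonexpansive retraction, acceleration, oracle complexity.

## I. INTRODUCTION

Projected gradient methods often spend most of their time on the projection. Li, Cao and Chen [1] replace it by the approximate projection of Levy and Krause [2]. Their analysis uses one fact about this operation. Given $a\in\mathcal X$ and $b\notin\mathcal X$, it returns $p\in\mathcal X$ with
$$\|p-y\|\le\|b-y\|+\mu\|a-b\|^2\quad\text{for all }y\in\mathcal X,\tag{1}$$
where $\mu$ is the global curvature of the feasible set $\mathcal X$. They conclude that the geometry of $\mathcal X$ influences convergence, while the inaccuracy of the projection leaves the rate unchanged.

However, the rate that they preserve for convex objectives is the slow rate $1/\sqrt T$. With exact projections, a smooth objective is minimized at the rate $1/T^2$, and a linear objective is minimized to any accuracy by projecting one distant point. This raises two questions:

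- Does a guarantee such as (1) also preserve the fast rates? If not, does it help to remove its error term, to make the map nonexpansive, or to make the map nearly exact?
- How much must the curvature of the set matter to the best possible method?

We show that none of these improvements restores the fast rates on general sets, and we determine the best rates that remain. The main step is to construct a nonexpansive retraction onto a compact smooth set that has arbitrarily small relative error, yet reveals only one new facet direction per call. Our contributions are as follows.

- We give matching upper and lower bounds for every $\tau\in(0,1/2]$ (Theorems 1 and 4). An inaccurate projection costs as much as gradient noise of variance $\tau G^2$.
- We identify when curvature helps. For linear objectives, the rate changes from $1/\sqrt T$ to $1/T^2$ at $T\approx(\mu R)^{2/3}\tau^{-1/3}$, up to logarithms (Theorem 2 and Corollary 2).
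- We show that $T$ calls locate the exact projection of $b$ to within $\Theta(\sqrt{\tau/T}\operatorname{dist}(b,\mathcal X))$ in the worst case (Theorems 3 and 5). Thus linear convergence is impossible even at condition number one.

Section II reviews earlier work, and Section III defines the model. Sections IV and V give the algorithms and their analysis. Section VI proves the lower bounds, and Section VII concludes.

## II. RELATED WORK

### A. OPTIMIZATION OVER SMOOTH SETS

The methods of [1], [2] treat Lipschitz losses. Accelerated rates over smooth sets are known when exact boundary normals [4], or exact values and gradients of the constraint [5], are available. Grimmer and Liu [6] prove lower bounds for linear minimization oracles. Our Algorithm 2 combines the bisection step of [2] with the inner balls of Auslender, Shefi and Teboulle [7].

### B. OPTIMIZATION WITH INEXACT ORACLES

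Our accuracy criterion is a case of the one used by Aguiar, Ferreira and Prudente [3], whose parameter $\gamma_2$ is our $\tau$. They obtain the rate $O(1/T)$ when the tolerances, weighted by squared gradient norms, are summable. They obtain linear convergence when $\gamma_2=0$. Our lower bounds show that no method has either guarantee with a fixed tolerance.

Acceleration is known to survive errors that decay quickly [8], or that are small relative to the step between iterates [9]. Algorithm 3 uses the slack in the potential inequality in the manner of [9]. Lower bounds are known for inexact gradients [10], [11] and for weak proximal oracles such as sparse projections [12]. These are different oracles from ours.

Algorithm 1 is Lan's method [13] with the projection replaced. Its step size follows Woodworth and Srebro [14], whose mini-batch rate has the same form as ours, with the batch size in place of $1/\tau$.

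### C. OPTIMIZATION OVER FIXED-POINT SETS

Hybrid steepest descent [15] minimizes over the fixed points of a nonexpansive map, and Halpern's iteration [16] finds the nearest fixed point. Barros et al. [17] prove upper bounds for the latter under error bounds, and Theorem 3 is an estimate of that kind. The lower bound of Park and Ryu [18] concerns the fixed-point residual. For our maps, one call already produces a fixed point, and the difficulty lies in selecting the best one.

Our hard sets use the maximum of linear functions of Nemirovski and Yudin [19], local smoothing in the spirit of [20], and random rotations as in [21]. These classical tools handle a separation oracle, whose answers may jump. The new ingredient is the nonexpansive retraction. Its complementarity conditions resemble oblique reflection [22]. To our knowledge, the minimax rate for this oracle was not known for any $\tau>0$.

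## III. PRELIMINARIES

### A. NOTATIONS

The norm is Euclidean, $\mathbb B$ is the closed unit ball, $P_{\mathcal X}$ is the exact projection, and $\mathcal N_{\mathcal X}$ is the normal cone. The symbol $\lesssim$ hides an absolute constant, and $1/0=\infty$. We consider
$$\min_{x\in\mathcal X}f(x),$$
with a minimizer $x_*$ and optimal value $f_*$. This is the problem of [1] without the regularizer.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter at most $R$, and a point $x_0\in\mathcal X$ is given. The function $f$ is convex and $L$-smooth on $\mathbb R^d$, and $\|\nabla f(x_*)\|\le G$, where $L+G>0$. Gradient estimates are conditionally unbiased with variance at most $\sigma^2$.

Smoothness and convexity give $\|\nabla f(x)-\nabla f(x_*)\|^2\le2L\,(f(x)-f_*-\langle\nabla f(x_*),x-x_*\rangle)$. By optimality of $x_*$,
$$\|\nabla f(x)\|\le G+\sqrt{2L(f(x)-f_*)}\quad\text{for }x\in\mathcal X.\tag{2}$$

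**Definition 1 (Global curvature).** The set $\mathcal X$ has curvature at most $\mu$ if $\mathcal X=K+\rho\mathbb B$ for a compact convex set $K$, where $\rho=1/\mu$. The value $\mu=\infty$ imposes no restriction.

This agrees with the definition in [1], [2], where $\mathcal X=\{h\le0\}$ for a convex $L_h$-smooth function $h$ with $L_h/\|\nabla h\|\le\mu$ on the boundary. Such a set contains a ball of radius $\rho$ through each boundary point, so it has the above form. Conversely, one can take $h=\operatorname{dist}(\cdot,K)^2-\rho^2$.

### B. APPROXIMATE PROJECTION

**Definition 2 ($\tau$-projection).** Let $0<\tau\le1/2$. For a map $\tilde P:\mathbb R^d\to\mathcal X$, write $p=\tilde P(b)$ and $u=b-p$. The map is a *$\tau$-projection* if
$$\langle u,y-p\rangle\le\tau\|u\|^2\quad\text{for all }b\in\mathbb R^d,\ y\in\mathcal X.\tag{3}$$
It is a *stable $\tau$-projection* if it fixes each point of $\mathcal X$ and, for all inputs $b,b'$,
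$$\langle u-u',p-p'\rangle\ge-\tau\|u-u'\|^2.\tag{4}$$

Taking $b'=y$ shows that (4) implies (3). Condition (3) is equivalent to
$$\|p-y\|^2\le\|b-y\|^2-(1-2\tau)\|u\|^2.$$
Thus $\tau=1/2$ is (1) without its error term, and the limit $\tau=0$ is exact projection. Similarly, (4) says that $\|p-p'\|^2\le\|b-b'\|^2-(1-2\tau)\|u-u'\|^2$, so stable maps are nonexpansive. Our upper bounds assume only (3). Our lower bounds hold under (4).

**Example 1.** Consider the cone $\{x:x^{(0)}\ge x^{(i)},\ 1\le i\le N\}$. For $i=1,\dots,N$ in turn, swap $x^{(0)}$ and $x^{(i)}$ if the latter is larger. Each conditional swap is nonexpansive, so this is a stable $1/2$-projection onto the cone. It sends $(-1,0,\dots,0)$ to $(0,-1,0,\dots,0)$, whereas exact projection changes every coordinate. Section VI obtains the same behavior for small $\tau$ and for compact smooth sets.

**Lemma 1.** A $\tau$-projection satisfies $\langle u,b-y\rangle\ge(1-\tau)\|u\|^2$ for all $y\in\mathcal X$, and
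$$\operatorname{dist}(b,\mathcal X)\le\|u\|\le\frac{\operatorname{dist}(b,\mathcal X)}{1-\tau}\le2\operatorname{dist}(b,\mathcal X).$$
In particular, one call decides whether $b\in\mathcal X$.

*Proof:* We have $\langle u,b-y\rangle=\|u\|^2-\langle u,y-p\rangle$. Apply (3), and then take $y=P_{\mathcal X}(b)$. ∎

A *method* knows $x_0$ and the parameters, accesses $\mathcal X$ only by calling $\tilde P$ at arbitrary points, and returns a point of $\mathcal X$.

## IV. ACCELERATED METHODS WITH APPROXIMATE PROJECTION

### A. ALGORITHM DESIGN

Algorithm 1 applies to every feasible set. It controls the projection errors through its step size.

> **Algorithm 1: Accelerated gradient with a $\tau$-projection**
>
> **Require:** $T$, $z_0=x_0$, $V=\sqrt{\tau G^2+\sigma^2}$, and $\eta=\min\left\{\frac1{16L},\frac1{96\tau LT},\frac{R}{VT^{3/2}}\right\}$.
>
> For $t=1,\dots,T$, with $\eta_t=\eta t$ and $\theta_t=2/(t+1)$:
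> 1. Set $y_t=(1-\theta_t)x_{t-1}+\theta_tz_{t-1}$, and obtain an estimate $g_t$ of $\nabla f(y_t)$.
> 2. Set $z_t=\tilde P(z_{t-1}-\eta_tg_t)$ and $x_t=(1-\theta_t)x_{t-1}+\theta_tz_t$.
>
> **Return** $x_T$.

When the curvature is finite, a call near the boundary gives a nearly exact normal, and hence a ball inside $\mathcal X$. Algorithm 2 uses these balls to refine a projection.

> **Algorithm 2: Refine$(b,\xi)$**
>
> 1. Set $p=\tilde P(b)$ and $D_0=\|b-p\|$. If $D_0=0$, return $b$.
> 2. Set $\bar R=R+D_0$, $\Lambda=1+2\mu D_0$, $\chi=\xi^2/(2\bar R^3)$, and $\kappa=\min\{\rho/2,\chi/(4\Lambda)\}$.
> 3. Repeat $\lceil\Lambda\log(2\bar R/\chi)\rceil$ times:
>    - Bisect $[p,b]$ to find $a\in\mathcal X$ and $a'\notin\mathcal X$ with $\|a-a'\|\le\kappa^2/(2\rho)$.
>    - Let $n$ be the unit vector along $a'-\tilde P(a')$, and set $c=a-\rho n$.
>    - Project $b$ onto the ball $c+(\rho-\kappa)\mathbb B$. Replace $p$ by the result if it is closer to $b$.
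>
> **Return** $p$.

Refinement is cheap only near $\mathcal X$. Algorithm 3 halves the error of a given point while keeping its queries near $\mathcal X$ on average. For a target error $\varepsilon$, define
$$G_\varepsilon=G+\sqrt{L\varepsilon},\qquad M_\varepsilon=R\sqrt{2(L+\mu G_\varepsilon)/\varepsilon}.$$

> **Algorithm 3: Halve$(x_0,\varepsilon)$**
>
> **Require:** $z_0=x_0$, $M=M_\varepsilon$, $\eta=1/(2L+2\mu G_\varepsilon)$, and $\xi=R^2/(40M^3)$.
>
> For $t=1,\dots,\lceil3M\rceil$:
> 1. Set $y_t=x_{t-1}+(z_{t-1}-x_{t-1})/(M+t)$ and $b_t=y_t-\eta\nabla f(y_t)$.
> 2. Set $x_t=\mathrm{Refine}(b_t,\xi)$ and $z_t=z_{t-1}+M(x_t-y_t)$.
>
> **Return** the last $x_t$.

### B. IMPLEMENTATION ANALYSIS

**Lemma 2.** Let $\mu<\infty$, $0<\xi\le R^2$, and $\Delta=\operatorname{dist}(b,\mathcal X)$. Algorithm 2 returns $p\in\mathcal X$ with $\langle b-p,y-p\rangle\le\xi$ for all $y\in\mathcal X$. Its number of calls is
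$$O\Big((1+\mu\Delta)\log^2\big(2+(1+\mu\Delta)(R+\Delta)^2/\xi\big)\Big).$$

*Proof:* Suppose $\Delta>0$ and consider one repetition. Lemma 1 at $a'$ gives $\langle n,y-a'\rangle\le0$, so
$$\langle n,y-a\rangle\le\kappa^2/(2\rho)\quad\text{for }y\in\mathcal X.\tag{5}$$
Write $a=q+\rho m$ with $q\in K$ and $\|m\|\le1$. Taking $y=q+\rho n$ in (5) gives
$$\|c-q\|^2=\rho^2\|m-n\|^2\le2\rho^2(1-\langle n,m\rangle)\le\kappa^2.$$
Hence $c+(\rho-\kappa)\mathbb B\subset\mathcal X$, and $p$ stays feasible.

Let $p_*=P_{\mathcal X}(b)$ and $D=\|b-p\|\le D_0$. Taking $y=p_*$ in (5) gives $\langle n,b-a\rangle\le\Delta+\kappa^2/(2\rho)$. Since $\|b-a\|\le D$,
$$\|b-c\|^2\le D^2+2\rho\Delta+\rho^2+\kappa^2.$$
The new distance $D^+$ is at most $\|b-c\|-\rho+\kappa$. Therefore
$$D^+-\Delta\le\sqrt{D^2+2\rho\Delta+\rho^2}-\rho-\Delta+2\kappa\le\frac{D^2-\Delta^2}{D+\Delta+\rho}+2\kappa\le\Big(1-\frac1\Lambda\Big)(D-\Delta)+2\kappa.$$
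At termination, $D-\Delta\le\chi/2+2\Lambda\kappa\le\chi$. Thus $\|p-p_*\|^2\le D^2-\Delta^2\le2D_0\chi\le\xi^2/\bar R^2$, and
$$\langle b-p,y-p\rangle\le\langle b-p_*,y-p_*\rangle+(\Delta+R)\|p-p_*\|\le\xi.$$
Each repetition uses $O(\log(2+\rho D_0/\kappa^2))$ calls. The stated count follows from $D_0\le2\Delta$ and $\rho\le R/2$. ∎

## V. CONVERGENCE ANALYSIS

Throughout this section, $\tilde P$ is any $\tau$-projection and $\mathcal E_t=f(x_t)-f_*$.

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies
$$\mathbb E\,\mathcal E_T\le\frac{32LR^2}{T^2}+\frac{192\,\tau LR^2}{T}+50R\sqrt{\frac{\tau G^2+\sigma^2}{T}}.$$

*Proof:* Put $S_t=\eta t(t+1)/2$ and $d_t=z_t-z_{t-1}$. Then $\theta_t=\eta_t/S_t$, $x_t-y_t=\theta_td_t$, and $\eta_t\theta_t\le2\eta$. Smoothness and convexity at $y_t$ give
$$S_t\mathcal E_t\le S_{t-1}\mathcal E_{t-1}+\eta_t\langle\nabla f(y_t),z_t-x_*\rangle+L\eta\|d_t\|^2.$$
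The input to $\tilde P$ is within $\eta_t\|g_t\|$ of $\mathcal X$. By (3) and Lemma 1,
$$\eta_t\langle g_t,z_t-x_*\rangle\le\tfrac12\|z_{t-1}-x_*\|^2-\tfrac12\|z_t-x_*\|^2-\tfrac12\|d_t\|^2+4\tau\eta_t^2\|g_t\|^2.$$
Unbiasedness and Young's inequality give
$$\mathbb E\,\eta_t\langle\nabla f(y_t)-g_t,z_t-x_*\rangle\le\eta_t^2\sigma^2+\tfrac14\mathbb E\|d_t\|^2.$$
By (2) at $x_t$ and smoothness,
$$\mathbb E\|g_t\|^2\le\sigma^2+3G^2+6L\,\mathbb E\mathcal E_t+3L^2\theta_t^2\,\mathbb E\|d_t\|^2.$$

Combine these four inequalities, and put $\Phi_t=\mathbb E[S_t\mathcal E_t+\frac12\|z_t-x_*\|^2]$. The coefficient of $\mathbb E\|d_t\|^2$ is at most $L\eta+48\tau L^2\eta^2-\frac14<0$. Since $\eta_t^2\le2\eta S_t$,
$$\Phi_t\le\Phi_{t-1}+12V^2\eta_t^2+48\tau L\eta\,\Phi_t\le\Phi_{t-1}+12V^2\eta_t^2+\frac{\Phi_t}{2T}.$$
Summing yields $\max_{t\le T}\Phi_t\le R^2+24V^2\eta^2T^3$. Hence $\mathbb E\mathcal E_T\le2R^2/(\eta T^2)+48V^2\eta T$. Substituting $\eta$ proves the claim. ∎

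**Corollary 1.** Suppose also that $f$ is $\alpha$-strongly convex and $\mathcal E_0\le\varepsilon_0$. With restarts, Algorithm 1 reaches expected error $\varepsilon\le\varepsilon_0$ in
$$O\left(\Big(\sqrt{\frac L\alpha}+\frac{\tau L}\alpha\Big)\log\frac{2\varepsilon_0}\varepsilon+\frac{\tau G^2+\sigma^2}{\alpha\varepsilon}\right)\ \text{steps}.$$

*Proof:* The preceding proof uses $R$ only through $\mathbb E\|x_0-x_*\|^2\le R^2$. At expected error $2\varepsilon'$, we may take $R^2=4\varepsilon'/\alpha$. Reaching $\varepsilon'$ then takes $O(\sqrt{L/\alpha}+\tau L/\alpha+V^2/(\alpha\varepsilon'))$ steps. Sum over successive halvings. ∎

**Insight 1.** When $\sigma^2\ge\tau G^2$, the leading cost of inaccuracy is hidden by the gradient noise. This is consistent with the conclusion of [1].

**Theorem 2.** Suppose Assumption 1 holds with $\sigma=0$, and $\mathcal X$ has curvature at most $\mu<\infty$. Error $\varepsilon$ can be reached with $O(1+M_\varepsilon)$ gradients and $O((1+M_\varepsilon)\log^2(2+M_\varepsilon))$ calls to $\tilde P$.

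*Proof:* Note that $\mu R\ge2$. We treat two cases and then combine them.

*Case 1: $M_\varepsilon<(\mu R)^{2/3}$.* Put $k=G_\varepsilon R/\varepsilon$. Then $\mu Rk\le M_\varepsilon^2<(\mu R)^{4/3}$. Thus $k^3<\mu R$ and $k^2<\sqrt{\mu Rk}\le M_\varepsilon$. By Theorem 1, Algorithm 1 needs $O(1+\sqrt{LR^2/\varepsilon}+\tau k^2)=O(1+M_\varepsilon)$ steps.

*Case 2: $M=M_\varepsilon\ge(\mu R)^{2/3}$ and $\mathcal E_0\le2\varepsilon$.* Run Algorithm 3, and now put $d_t=x_t-y_t$. Smoothness, convexity, Lemma 2 and $L\eta\le1/2$ give
$$\eta\,(f(x_t)-f(y))\le\langle d_t,y-y_t\rangle-\tfrac34\|d_t\|^2+\xi\quad\text{for }y\in\mathcal X.$$
Add this inequality for $y=x_{t-1}$ and $y=x_*$, with weights $M(M+t-1)$ and $M$. The inner products sum to $M\langle d_t,x_*-z_{t-1}\rangle$. For $\Psi_t=\eta M(M+t)\mathcal E_t+\frac12\|z_t-x_*\|^2$, we obtain
$$\Psi_t+\tfrac14M^2\|d_t\|^2\le\Psi_{t-1}+M(M+t)\xi.$$
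Since $\eta M^2\varepsilon=R^2$, we have $\Psi_0\le5R^2/2$. There are at most $4M$ steps, so the terms in $\xi$ sum to at most $R^2/2$. Consequently,
$$\mathcal E_t\le\frac{3M\varepsilon}{M+t},\qquad\sum_t\|d_t\|^2\le\frac{12R^2}{M^2}.$$
In particular, the final error is at most $\varepsilon$.

To count the calls, let $\Delta_t=\operatorname{dist}(b_t,\mathcal X)$. By (2),
$$\Delta_t\le\|b_t-x_t\|\le(1+L\eta)\|d_t\|+\eta(G+\sqrt{6L\varepsilon})\le2\|d_t\|+2/\mu.$$
Thus $\Delta_t\le8R$, and Cauchy–Schwarz gives
$$\sum_t(1+\mu\Delta_t)\le12M+14\mu R/\sqrt M\le26M.$$
Since $\mu R\le M^{3/2}$, Lemma 2 bounds the number of calls by $O(M\log^2(2+M))$.

Finally, let $j\ge0$ be the least integer for which the target $2^j\varepsilon$ falls under Case 1. Reach that target, and then apply Case 2 to $2^{j-1}\varepsilon,\dots,\varepsilon$. The costs sum geometrically because $M_{2\varepsilon}\le2^{-1/4}M_\varepsilon$. ∎

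**Theorem 3.** Given $b$, let $\Delta=\operatorname{dist}(b,\mathcal X)$. Halpern's iteration $x_t=\tilde P\big((1-\frac1t)x_{t-1}+\frac1tb\big)$ satisfies
$$\|x_T-P_{\mathcal X}(b)\|^2\le32\tau\Delta^2/T.$$

*Proof:* Put $p_*=P_{\mathcal X}(b)$ and $r_t=x_t-p_*$. Since $\tilde P$ does not increase the distance to $p_*$, induction gives $\|r_t\|\le\Delta$ for $t\ge1$. The $t$-th input is therefore within $2\Delta/t$ of $\mathcal X$, and its displacement $u$ has norm at most $4\Delta/t$. We have
$$u-(b-p_*)/t=(1-1/t)r_{t-1}-r_t.$$
Take the inner product with $-r_t$, and use (3) and $\langle b-p_*,r_t\rangle\le0$. This gives $\|r_t\|^2-(1-1/t)\langle r_{t-1},r_t\rangle\le\tau\|u\|^2$. By Young's inequality,
$$t^2\|r_t\|^2\le(t-1)^2\|r_{t-1}\|^2+32\tau\Delta^2.$$
Sum over $t$. ∎

## VI. LOWER BOUNDS

We construct the instances, bound the information in each call, and then derive the rates.

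### A. HARD INSTANCES

Let $e,v_1,\dots,v_N$ be orthonormal. We call $\langle e,q\rangle$ the *height* of $q$, and write $\bar q=q-\langle e,q\rangle e$. Fix parameters with
$$0<s\le\sqrt\tau,\qquad0\le\rho\le1,\qquad0<\beta\le N^{-1/2},\qquad\gamma\ge2s\beta+s^2\rho.\tag{6}$$
Put $a_i=e+sv_i$. For $1\le k\le N$, define
$$C=\{q:\|\bar q\|\le1,\ -3\le\langle e,q\rangle\le1\},\qquad Q_k=\{q:\langle a_i,q\rangle\le i\gamma\text{ for }i\le k\},$$
$$K_k=C\cap Q_k,\qquad\mathcal X_k=K_k+\rho\mathbb B.$$
The origin is interior to $K_k$. The set $\mathcal X_k$ has curvature at most $1/\rho$ and diameter at most $\sqrt{20}+2<7$.

Let $\varphi(\lambda)=\min\{2,\tau\max\{\lambda,0\}\}$. Given $b$, consider the following system in the vectors $p,q,u,c,m$ and the multipliers $w_1,\dots,w_k\ge0$:
$$u=\sum_{i\le k}w_ia_i+c,\qquad q\in C,\quad c\in\mathcal N_C(q),\tag{7}$$
$$\psi_i:=\langle a_i,q\rangle-i\gamma-\tau\sum_{j\le k}\operatorname{sgn}(i-j)\,w_j\le0,\qquad w_i\psi_i=0\quad(i\le k),\tag{8}$$
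$$b=p+u,\qquad p=q-\varphi(\langle e,u\rangle)\,e+\rho m,\qquad m\in\partial\|\cdot\|(u).\tag{9}$$
Define $\tilde P_k(b)=p$.

The sign term in (8) lets an active constraint relax all later constraints. This term is skew-symmetric, so it does not affect monotonicity. The downward shift in (9) restores feasibility, and it is the only source of the loss $\tau$ in (4).

**Lemma 3.** The map $\tilde P_k$ is well defined and is a stable $\tau$-projection onto $\mathcal X_k$. Every solution satisfies $\sum_iw_i\le\|u\|$.

*Proof:* *Existence.* We use two standard theorems on maximal monotone operators [23]. By Rockafellar's theorem, the sum of two such operators is maximal monotone if the domain of one meets the interior of the domain of the other. By Minty's theorem, $(I+\mathcal M)^{-1}$ is everywhere defined and nonexpansive when $\mathcal M$ is maximal monotone.

The matrix $S=\tau s^{-2}\sum_{i,j\le k}\operatorname{sgn}(i-j)v_iv_j^\top$ is skew-symmetric, and $\langle a_i,Sa_j\rangle=\tau\operatorname{sgn}(i-j)$. Thus $\mathcal M_1=\mathcal N_{Q_k}^{-1}+S$ is maximal monotone. The inclusion $q\in\mathcal M_1(u_1)$ means that $u_1=\sum w_ia_i$ for some $w\ge0$ satisfying (8).

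Since $0\in\mathcal M_1(0)$ and $0\in\operatorname{int}C$, the operator
$$\mathcal M=(\mathcal M_1^{-1}+\mathcal N_C)^{-1}+\rho\,\partial\|\cdot\|$$
is maximal monotone. The system is equivalent to
$$u=(I+\mathcal M)^{-1}\big(b+\varphi(\langle e,u\rangle)e\big).$$
The right side is a $\tau$-contraction in $u$, so a solution exists.

*Stability.* Take solutions for $b$ and $b'$. Monotonicity of $\mathcal N_C$, skew-symmetry and (8) give
$$\langle u-u',q-q'\rangle\ge\sum_i(w_i-w_i')(\psi_i-\psi_i')=-\sum_i(w_i\psi_i'+w_i'\psi_i)\ge0.$$
Also $\langle u-u',m-m'\rangle\ge0$, and $\varphi$ is $\tau$-Lipschitz. Hence (4) holds. For $b=b'$, it gives $\|u-u'\|^2\le\tau\|u-u'\|^2$, so $p$ is unique. If $b=q+\rho m$ with $q\in K_k$ and $\|m\|\le1$, then $w=0$ and $u=c=0$ give a solution. Thus $\tilde P_k$ fixes $\mathcal X_k$.

*Feasibility.* Put $W=\sum w_i$ and $\lambda=\langle e,u\rangle$. Write $c=\nu\bar q+\zeta e$. Here $\nu\ge0$, while $\zeta>0$ requires $q$ to have height $1$, and $\zeta<0$ requires height $-3$. We have $\lambda=W+\zeta$.

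If $W=0$ and $\zeta\le0$, then $\varphi(\lambda)=0$ and $q\in K_k$, so $p\in\mathcal X_k$.

Otherwise, $q$ has height at least $-1$. This is clear if $\zeta>0$. If $W>0$, the last index $i$ with $w_i>0$ satisfies $\langle a_i,q\rangle=i\gamma+\tau\sum_{j<i}w_j\ge0$, so the height is at least $-s$. It follows that $\zeta\ge0$ and $W\le\lambda\le\|u\|$. By (8) and $q\in C$,
$$\langle a_i,q\rangle-i\gamma\le\min\{\tau W,2\}\le\varphi(\lambda)\quad\text{for all }i\le k.$$
Therefore $q-\varphi(\lambda)e$ lies in $Q_k$ and has height in $[-3,1]$. It belongs to $K_k$, and again $p\in\mathcal X_k$. ∎

### B. INFORMATION REVEALED BY A CALL

Let $\Pi_k$ be the orthogonal projector onto $\{e,v_1,\dots,v_k\}^\perp$.

**Lemma 4.** If $|\langle v_j,b\rangle|\le\beta\|\Pi_Nb\|$ for all $j\ge k$, then $\tilde P_N(b)=\tilde P_k(b)$.

*Proof:* We first find a solution of the system with $k$ constraints such that
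$$\bar b=(1+\nu')\bar q+s\sum_{i\le k}(w_i+\omega_i)v_i,\qquad\nu'\ge0,\quad0\le\omega_k\le\rho.\tag{10}$$

If $u\ne0$, then $m=u/\|u\|$. Take $\nu'=(1+\rho/\|u\|)\nu$ and $\omega_i=\rho w_i/\|u\|$. Lemma 3 gives $\omega_k\le\rho$.

If $u=0$, then $b\in\mathcal X_k$. Choose the solution with $w=0$ and $q=P_{K_k}(b)$. Since the origin is interior to $K_k$, the normal cones of $C$ and $Q_k$ add, and
$$b-q=\sum_{i\le k}\omega_ia_i+\nu'\bar q+\zeta e$$
with $\omega_i,\nu'\ge0$. If $\omega_k>0$, constraint $k$ is active, so $q$ has height at least $-1$ and $\zeta\ge0$. Then $\omega_k\le\langle e,b-q\rangle\le\rho$. This proves (10).

By (10), $\|\Pi_Nb\|=(1+\nu')\|\Pi_Nq\|\le1+\nu'$. The hypothesis now gives
$$\langle v_j,q\rangle\le\beta\quad(j>k),\qquad\langle v_k,q\rangle\ge-\beta-s(w_k+\rho).$$
Extend $w$ by zeros. This leaves $\psi_1,\dots,\psi_k$ unchanged. For $j>k$, (6) gives
$$\psi_j-\psi_k=s\langle v_j-v_k,q\rangle-(j-k)\gamma-\tau w_k\le(2s\beta+s^2\rho-\gamma)+(s^2-\tau)w_k\le0.$$
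Thus $\psi_j\le0$, and the same point solves the system with $N$ constraints. ∎

In the last display, a distant query can make $s^2w_k$ large. With exact projection, this would activate the later constraints. The term $-\tau w_k$ prevents it at every distance.

**Lemma 5.** Let $T<N$ and $d\ge N+4\beta^{-2}\log(4N^2)$. Draw $v_1,\dots,v_N$ as a uniformly random orthonormal frame in $e^\perp$. Suppose a randomized method, given no other information about the frame, makes $T$ calls to $\tilde P_N$ and returns $\hat x\in\mathcal X_N$. With probability at least $1/2$,
$$|\langle v_j,\hat x\rangle|\le(1+\rho)\beta\quad\text{for all }j>T.$$

*Proof:* Fix the random seed of the method. Consider a modified run in which the $k$-th query $b_k$ is answered by $\tilde P_k(b_k)$, and call its output $b_{T+1}$. Then $b_k$ depends only on $v_1,\dots,v_{k-1}$. Given these vectors, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a space of dimension $d-k$.

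A uniform unit vector $v\in\mathbb R^n$ satisfies $\Pr(|\langle v,y\rangle|>t\|y\|)\le2\exp(-nt^2/2)$ [24]. By a union bound, with probability at least $1/2$,
$$\langle v_j,b_k\rangle^2\le\tfrac12\beta^2\|\Pi_{k-1}b_k\|^2\quad\text{for all }k\le T+1,\ j\ge k.$$
On this event, $N\beta^2\le1$ gives $\|\Pi_Nb_k\|^2\ge\frac12\|\Pi_{k-1}b_k\|^2$. Each $b_k$ therefore satisfies the hypothesis of Lemma 4. By induction, the modified run equals the true run. The conclusion follows from $\|\Pi_N\hat x\|\le1+\rho$. ∎

### C. RESULTS

#### 1) INACCURACY SLOWS DOWN EVERY METHOD

**Theorem 4.** Let $0<\tau\le1/2$, $7\le\mu R\le\infty$, $T\ge1$, and
$$\delta=\min\left\{\frac R{14}\sqrt{\frac\tau{T+1}},\ \frac{\mu R^2}{784(T+1)^2}\right\}.$$
There are a dimension $d=O(T^3\log(2T))$ and a fixed objective $f$ with the following property. For every randomized method making $T$ calls, some set of curvature at most $\mu$ satisfying Assumption 1, and some stable $\tau$-projection onto it, force
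$$\mathbb Ef(\hat x)-f_*\ge\tfrac12G\delta+\tfrac14L\delta^2.$$
When $L=0$, the objective is linear.

*Proof:* Take $x_0=0$ and
$$N=T+1,\quad\rho=\frac7{\mu R},\quad s=\min\Big\{\sqrt\tau,\frac1{8\rho N^{3/2}}\Big\},\quad\beta=\frac1{16N^{3/2}},\quad\gamma=\frac s{4N^{3/2}}.$$
These parameters satisfy (6). The point $N^{-1/2}(se-\sum_iv_i)$ lies in $K_N$. Hence the largest height in $\mathcal X_N$ is at least $\rho+s/\sqrt N$.

On the event of Lemma 5, however,
$$\langle e,\hat x\rangle=\langle a_N,\hat x\rangle-s\langle v_N,\hat x\rangle\le N\gamma+\rho\sqrt{1+s^2}+2s\beta\le\rho+(N+1)\gamma\le\rho+\frac s{2\sqrt N}.$$

Scale the set and the map by $R/7$. This preserves (4), and gives diameter at most $R$ and curvature at most $\mu$. On the same event, $\hat x$ lies at least $\delta$ below the largest height $h_*$ of the scaled set. By rotational symmetry, $h_*$ does not depend on the frame. Define
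$$f(x)=G\,(h_*-\langle e,x\rangle)+\tfrac L2(h_*-\langle e,x\rangle)^2.$$
This function satisfies Assumption 1, has $f_*=0$, and carries no information about the frame. The error is nonnegative, and it is at least $G\delta+L\delta^2/2$ with probability at least $1/2$. Some fixed frame gives at least the average expected error. ∎

In particular, minimizing a linear function over the fixed points of a nonexpansive map requires $\Omega(G^2R^2/\varepsilon^2)$ evaluations, even when every evaluation returns a fixed point.

**Tightness.** For $\sigma=0$, let $T^*(\varepsilon)$ be the least $T\ge1$ such that a deterministic method with $T$ gradients and $T$ calls guarantees error $\varepsilon$ in every dimension. Put
$$B(\varepsilon)=1+\sqrt{\frac{LR^2}\varepsilon}+\min\left\{\frac{\tau G_\varepsilon^2R^2}{\varepsilon^2},\ \sqrt{\frac{\mu G_\varepsilon R^2}\varepsilon}\right\}.$$

**Corollary 2.** For general convex sets, $T^*(\varepsilon)=\Theta(B(\varepsilon))$, and the rate in Theorem 1 with $\sigma=0$ is optimal. For $7\le\mu R<\infty$,
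$$B(\varepsilon)\lesssim T^*(\varepsilon)\lesssim B(\varepsilon)\log^2(2+B(\varepsilon)).$$
Both statements hold whether or not $\tilde P$ is required to be stable.

*Proof:* Theorems 1 and 2 give the upper bounds.

For the lower bounds, we use the following classical fact [19], [25]. In sufficiently high dimension, every deterministic method with $T$ first-order queries has error $\Omega(LR^2/T^2)$ on some convex $L$-smooth function whose unconstrained minimizer is within $R/2$ of $x_0$. Take $\mathcal X=x_0+(R/2)\mathbb B$ with its exact projection. This gives the term $\sqrt{LR^2/\varepsilon}$. Together with Theorem 4 at $\mu=\infty$, it matches all three terms of Theorem 1.

For any $\mu$, Theorem 4 shows that error $\varepsilon$ requires $G\delta\le2\varepsilon$ and $L\delta^2\le4\varepsilon$. Hence $G_\varepsilon\delta\le4\varepsilon$. Solving for $T$ gives the minimum in $B(\varepsilon)$. ∎

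#### 2) EXACT PROJECTION CANNOT BE RECOVERED QUICKLY

**Theorem 5.** Let $0<\tau\le1/2$ and $T\ge1$, and let $d$ be sufficiently large. For every randomized method making $T$ calls, there are a compact convex set $\mathcal X$ with $0<\operatorname{dist}(e,\mathcal X)\le1$ and a stable $\tau$-projection onto it such that
$$\mathbb E\|\hat x-P_{\mathcal X}(e)\|^2\ge\frac\tau{512\,T}.$$

*Proof:* Take $N=2T$, $\rho=0$, $s=\sqrt\tau$, $\gamma=s^2/(4N^2)$ and $\beta=s/(8N^2)$. These parameters satisfy (6).

Let $q=e-\sum_i\omega_ia_i$, where the coefficients are determined by $\langle a_i,q\rangle=i\gamma$ for all $i$. With $W=\sum_i\omega_i$, these equations read $1-W-s^2\omega_i=i\gamma$. Summing them gives $1-W\ge s^2/(N+s^2)$. Therefore
$$\omega_i\ge\frac1{N+s^2}-\frac1{4N}\ge\frac1{4N}.$$
The multipliers are positive, so $q=P_{Q_N}(e)\ne e$. Since $0\in Q_N$, we have $\|q\|\le1$. Thus $q\in C$ and $q=P_{\mathcal X_N}(e)$.

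For each $j$, we have $\langle v_j,q\rangle\le-s/(4N)$. On the event of Lemma 5, the $T$ indices $j>T$ satisfy $\langle v_j,\hat x-q\rangle\ge s/(8N)$. Hence $\|\hat x-q\|^2\ge\tau/(256T)$ with probability at least $1/2$. Averaging over the frame completes the proof. ∎

Thus Theorem 3 is optimal up to a constant. Scaling this instance by $G/\alpha$ and taking $f(x)=\frac\alpha2\|x-(G/\alpha)e\|^2$ gives expected error at least $\tau G^2/(1024\,\alpha T)$. The term $\tau G^2/(\alpha\varepsilon)$ in Corollary 1 is therefore necessary even when $L=\alpha$.

**Insight 2.** With exact projection, fast rates need no assumption on the shape of the set. With any fixed relative error and $G>0$, the curvature acts in the worst case like an additional smoothness constant $\mu G$, unless the slow rate $GR\sqrt{\tau/T}$ is better.

## VII. CONCLUSION AND FUTURE WORK

We have determined the cost of a fixed relative projection error in smooth convex optimization. On general sets it reduces the optimal rate from $1/T^2$ to $1/\sqrt T$, and nonexpansiveness does not help. On smooth sets acceleration returns, with a necessary dependence on the curvature.

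The bounds for finite curvature differ by a squared logarithm, and we do not know whether it can be removed. The lower bounds also require high dimension and treat the approximate projection as a black box. Fixed dimensions, and methods that use the internal structure of a particular routine, remain to be studied.
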